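\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{SyLC: Robust Synchronization over Any Group and Any Graph at the Sparsest-Cut Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Group synchronization is the task of learning $n$ elements of a group from their pairwise ratios, measured along the edges of a graph. When an adversary corrupts some measurements, exhaustive search still recovers the elements if the correct measurements form a majority in every cut. How large this majority must be for efficient recovery has been understood for the two-element group, but not for rotations, rigid motions, or permutations. This paper develops an algorithm, called \emph{synchronization by lifted cuts} (SyLC), that recovers the elements exactly in polynomial time, over every group and on every graph, whenever correct measurements outnumber corrupted ones by a factor of order $\sqrt{\log n}$ in every cut. It needs no initialization and never returns a suboptimal answer. More generally, the required factor is essentially the ratio of any approximation algorithm for Sparsest Cut. A known reduction gives a converse for every group with an element of order two, so the threshold for certified recovery over all such groups is governed by the approximability of Sparsest Cut.
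\end{abstract}

\begin{IEEEkeywords}
Adversarial corruption, exact recovery, group synchronization, local flow algorithms, robust learning, sparsest cut
\end{IEEEkeywords}

\section{Introduction}
Many learning problems ask for the states of $n$ objects when only relative measurements between pairs of objects are available. The states may be orientations~\cite{singer,wangsinger}, orderings of keypoints~\cite{pachauri}, or scores of items~\cite{agarwal}. In each case they belong to a group, the measured pairs form a graph, and the problem is known as \emph{group synchronization}.

Some of the measurements are usually wrong, and the wrong ones may agree with each other. This motivates a model in which an adversary chooses both their positions and their values. Cuts are the basic obstruction in this model. An adversary who controls half of the edges in a cut can make one side appear shifted relative to the other. If the correct edges are a strict majority in every cut, then the truth is the unique best explanation of the data. Finding the best explanation, however, is NP-hard in general.

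This leaves a quantitative question: \emph{by what factor must correct edges outnumber corrupted ones in every cut for recovery to be possible in polynomial time?} For the group $\mathbb{Z}_2$, this is the stability question of Bilu and Linial~\cite{bilu}, and it is tied to the approximability of Sparsest Cut~\cite{mmv}. The main result of this paper is that no group requires an essentially larger factor, regardless of its size, dimension, or structure.

\subsection{Related Works}
Wang and Singer~\cite{wangsinger} prove exact recovery of rotations under random corruption. For adversarial corruption, Lerman and Shi~\cite{cemp} handle all compact groups, assuming that most triangles through each edge are otherwise clean. Li, Shi, and Lerman~\cite{longsync} extend this approach to longer cycles of a fixed length. Maunu and Lerman~\cite{dds} tolerate a corrupted fraction below $1/(D(D-1)+2)$ at each node over $SO(D)$, given a well-connected graph and a good initialization. Agarwal et al.~\cite{agarwal} identify cut majority as the criterion for identifiability in ranking, and give an efficient algorithm for random graphs. All of these algorithms rely on structure beyond a majority in cuts.

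The closest work to ours is that of Makarychev, Makarychev, and Vijayaraghavan~\cite{mmv}, which concerns $\mathbb{Z}_2$. They show that a semidefinite program is exact once the majority factor exceeds the integrality gap of the Goemans--Linial relaxation of Sparsest Cut. This gap is now known to be $\Theta(\sqrt{\log n})$~\cite{cnr}. They also reduce Sparsest Cut to certified recovery. Semidefinite relaxations exist for other groups~\cite{nug}, and their exactness over finite groups is studied in~\cite{cifuentes}. A direct extension of~\cite{mmv}, however, needs one vector for every node and every group element, which is prohibitive for permutations and impossible for rotations.

Linear programs based on inconsistent cycles~\cite{zach,gupta} can avoid enumerating the group. Combined with the flow--cut gap~\cite{llr}, they lead to a factor of order $\log n$. To our knowledge, this is the best factor that follows from existing techniques for general groups and graphs, even for $SO(3)$.

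\subsection{Our Contributions}
This work has two main contributions. The first is a label reduction theorem. From the measurements alone, we compute polynomially many candidate labels such that \emph{every} labeling is represented, piece by piece, by these candidates. The satisfied edges between pieces weigh only a small fraction of the edges that the labeling violates, up to a small additive term. This holds without assumptions on the graph, the group, or the corruption.

The second is an algorithm that alternates label reduction with a convex relaxation until recovery is exact. It converts any $\alpha$-approximation for Sparsest Cut into recovery at the majority factor $(1+\epsilon)(\alpha+1)$, where $\alpha$ is evaluated at a polynomially larger input size. A semidefinite variant succeeds at a factor $\mathcal{O}(\sqrt{\log n})$ on every graph, and at any fixed factor above one on planar graphs.

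We build on several known techniques. The lift of the graph used below is the label-extended graph of the unique games literature; see, e.g.,~\cite{abs}. We explore it with a local flow procedure in the spirit of~\cite{orecchia}, in which capacities grow with height, as they do in~\cite{crd}. The analysis uses region growing~\cite{leighton} and the ellipsoid method with approximate separation~\cite{carr}. The comparison of good and bad edges through metrics of negative type, and the converse in Theorem~\ref{thm:converse}, follow~\cite{mmv}.

\subsection{Notation and Organization}
We write $\id$ for the identity of a group and $\partial S$ for the set of edges with exactly one endpoint in $S$. For weights $w$ and a set $A$, we let $w(A):=\sum_{a\in A}w_a$. For a pseudometric $d$ and an edge $e=(i,j)$, we let $d_e:=d(i,j)$.

Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:alg} presents the algorithm and its guarantees, Section~\ref{sec:examples} applies them to particular graphs, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

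\section{Problem Formulation}\label{sec:problem}
Let $G=(V,E)$ be a connected graph with $n\geq2$ nodes and $m$ edges. Parallel edges are allowed, but loops are not. Let $\Gamma$ be any group. Each edge has a fixed orientation $e=(i,j)$ and carries a measurement $y_e\in\Gamma$. A labeling $\xi\in\Gamma^V$ \emph{satisfies} $e$ if $y_e=\xi_i\xi_j^{-1}$, and violates it otherwise. We denote the number of violated edges by $\cost(\xi)$ and its minimum by $\OPT$. A labeling and its \emph{shifts} $(\xi_ig)_{i\in V}$, $g\in\Gamma$, satisfy the same edges, so recovery is always meant up to a shift.

We access $\Gamma$ only through multiplication, inversion, and equality tests, each counted as one step. Every element that we compute is a product of polynomially many measurements and their inverses. The bit complexity is therefore also polynomial for permutations and for rational matrices.

\subsection{Adversarial Corruption Model}
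There is an unknown labeling $\theta$. The edges that it violates are \emph{bad} and form the set $B$. The other edges are \emph{good}. The measurements on $B$ are arbitrary, and only the following restriction is placed on $B$.

\begin{assumption}[$\gamma$-cut majority]\label{as:cut}
For a given $\gamma>1$ and every $S\subseteq V$, we have $|\partial S\setminus B|\geq\gamma\,|\partial S\cap B|$.
\end{assumption}

Summing over the parts of a partition of $V$ shows that the same inequality holds for the edges that join different parts.

\begin{lemma}\label{lem:unique}
Under Assumption~\ref{as:cut}, the good edges connect $V$, and the labelings of minimum cost are exactly the shifts of $\theta$.
\end{lemma}
\begin{proof}
Every nontrivial cut is nonempty, so it has more good edges than bad ones. This proves connectivity. Given $\xi$, partition $V$ by the value of $\theta_i^{-1}\xi_i$. Inside a part, $\xi$ and $\theta$ satisfy the same edges. Between parts, $\xi$ violates every good edge. If there are two or more parts, these good edges outnumber the bad edges between parts, and so $\cost(\xi)>\cost(\theta)$.
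\end{proof}

\begin{remark}\label{rem:necessary}
A strict majority is needed for this conclusion. If the adversary controls at least half of $\partial S$, it can make those edges agree with a labeling obtained from $\theta$ by a nontrivial shift on $S$ alone. That labeling costs no more than $\theta$.
\end{remark}

\subsection{Problem Statement}
A user cannot check Assumption~\ref{as:cut} in advance, because $B$ is unknown. We therefore ask for algorithms whose answers can be trusted without it. Such algorithms are called robust in~\cite{mmv}.

\begin{definition}
An algorithm is \emph{certifying} if, on every input, it either returns a labeling of minimum cost or reports failure.
\end{definition}

Our goal is a certifying polynomial-time algorithm that recovers $\theta$ under Assumption~\ref{as:cut}, with $\gamma$ as small as possible.

The answer involves the (nonuniform) Sparsest Cut problem. Its input consists of nonnegative capacities and demands on the pairs of $N$ points. The \emph{sparsity} of a cut that separates positive demand is the capacity it separates divided by the demand it separates. An $\alpha(N)$-approximation finds in polynomial time a cut whose sparsity is at most $\alpha(N)$ times the minimum. We take $\alpha(N)\geq1$ to be rational, nondecreasing, and efficiently computable.

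\section{Synchronization by Lifted Cuts}\label{sec:alg}
The \emph{lift} of $G$ is the graph on the point set $V\times\Gamma$ that contains, for every $e=(i,j)$ and every $g\in\Gamma$, an edge between $(j,g)$ and $(i,y_eg)$. We say that this edge lies above $e$. A labeling $\xi$ partitions the lift into the \emph{sheets} $\{(i,\xi_ig):i\in V\}$, one for each $g\in\Gamma$. Edges above satisfied edges stay within a sheet, while edges above violated edges join different sheets. Synchronization is thus a partitioning problem on a graph that may be infinite. Our method, \textbf{Sy}nchronization by \textbf{L}ifted \textbf{C}uts (SyLC), solves a relaxation of this problem on a finite set $U$ of points and uses the solution to decide where $U$ should grow.

\subsection{Algorithmic Details}
Fix a rational $\epsilon\in(0,1]$, and set $\eta:=\epsilon/16$ and $\kappa:=\epsilon/12$. Let $H$ be the least integer with $(1+\kappa)^H>n$, and define
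\[
W:=\Big\lceil\frac{m+n}{\eta}\Big\rceil,\quad Q:=2^H(1+mW),\quad N:=n+n^3Q.
\]
Since $1+\kappa\geq2^\kappa$, we have $2^H\leq2n^{12/\epsilon}$. Hence $N=(m+n)^{\mathcal{O}(1/\epsilon)}$. Each round of SyLC has three steps: fitting, testing, and exploration.

\begin{algorithm}[t]
\caption{Synchronization by lifted cuts}\label{alg:main}
\begin{algorithmic}[1]
\Require $G$, $\{y_e\}_{e\in E}$, $\epsilon$
\State $U\gets\{(i,\id):i\in V\}$
\For{$r=1,\dots,n^2$}
\State Compute a fit $x$ for $U$ (Lemma~\ref{lem:fit})
\State Find a labeling $\xi$ that satisfies a spanning forest of $(V,\{e:x_e<1/2\})$
\If{$\cost(\xi)\leq x(E)+1/2$} \Return $\xi$
\EndIf
\State $w_e\gets\lceil W(1-x_e)\rceil$ for all $e\in E$
\State $U\gets U\cup\bigcup_{k\in V}\textsc{Explore}(k,w)$
\EndFor
\State \Return failure
\end{algorithmic}
\end{algorithm}

The fitting step assigns to every edge a number $x_e\in[0,1]$, which estimates whether the edge is bad. Consider all triples $t=(e,u,v)$ with $e=(i,j)$, $u=(i,g)\in U$, and $v=(j,g')\in U$. Let $M$ be the set of \emph{matched} triples, for which $g=y_eg'$, and let $\bar M$ be the set of remaining triples. We use two classes of pseudometrics on a finite set $U$:
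\begin{itemize}
\item $\cP(U)$ consists of the functions $\delta$ for which $\delta(u,v)$ is the probability that some random partition of $U$ separates $u$ from $v$.
\item $\cN(U)$ consists of the $[0,1]$-valued pseudometrics of the form $\delta(u,v)=1-\langle z_u,z_v\rangle$ with unit vectors $z_u$.
\end{itemize}
The set $\cN(U)$ is convex and contains the separation function of every partition. Therefore $\cP(U)\subseteq\cN(U)$.

\begin{definition}
Let $\cC\in\{\cP,\cN\}$ and $\Lambda\geq1$. A vector $x\in[0,1]^E$ is a \emph{$(\cC,\Lambda)$-fit} for $U$ if $x(E)\leq\OPT+\eta$ and some $\delta\in\cC(U)$ satisfies
\begin{equation}\label{eq:fit}
\begin{aligned}
\delta(u,v)&\leq x_e &&\text{for all }(e,u,v)\in M,\\
\Lambda\,\delta(u,v)&\geq1-x_e &&\text{for all }(e,u,v)\in\bar M.
\end{aligned}
\end{equation}
\end{definition}

The testing step rounds $x$ and propagates the measurements along a spanning forest. If the test fails, the exploration step gives each edge a weight $w_e$ roughly proportional to $1-x_e$. It then runs Algorithm~\ref{alg:explore} from every node.

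Algorithm~\ref{alg:explore} regards each lifted edge above $e$ as two opposite arcs of weight $w_e$. It maintains an integer flow $f$ on the arcs, with opposite values on opposite arcs. It also maintains a height $h(u)$ and a load $s(u)$ at every point. These quantities start at zero, and only nonzero values are stored. A point $u$ is \emph{full} if $s(u)=2^{h(u)}$. An arc $a$ from $u$ to $v$ is \emph{open} if
\[
h(v)\leq h(u)\quad\text{and}\quad f(a)<w_a2^{h(u)}.
\]

\begin{algorithm}[t]
\caption{\textsc{Explore}$(k,w)$}\label{alg:explore}
\begin{algorithmic}[1]
\State $\rho\gets(k,\id)$ and $f,h,s\gets0$
\While{$h(\rho)<H$}
\State Search from $\rho$ along open arcs, stopping at the first point $v$ that is not full (possibly $v=\rho$)
\If{such a point is found}
\State \emph{Push:} send one unit of flow along the search path from $\rho$ to $v$, and add one to $s(v)$
\Else
\State Let $R$ be the set of points reached, and let $R_0$ be its points of least height
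\State \emph{Raise:} add one to $h(u)$ for every $u\in R_0$
\EndIf
\EndWhile
\State \Return $\{u:h(u)\geq1\}$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees: Label Reduction}
We first show that exploration finds large pieces of the sheets of every labeling.

\begin{theorem}[Label Reduction]\label{thm:labels}
Let $w\in\{0,\dots,W\}^E$. Each call \textup{\textsc{Explore}}$(k,w)$ returns at most $Q$ points in time polynomial in $Q$. Let $U_w$ be the union of the outputs over $k\in V$. For every labeling $\theta$, with violated set $B$, there is a partition of $V$ into clusters, each with a center, such that:
\begin{enumerate}
\item If $i$ lies in the cluster with center $k$, then $(i,\theta_i\theta_k^{-1})\in U_w$.
\item The set $C$ of edges outside $B$ that join different clusters satisfies $w(C)\leq\frac{\epsilon}{2}\big(w(B)+n\big)$.
\end{enumerate}
\end{theorem}

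The proof is in Appendix~\ref{app:labels}. Its idea is that flow can leave a sheet only above a bad edge, and that little flow can leave at a low height. The high part of a sheet can therefore have a heavy boundary only if much bad weight lies just below it. This cannot happen at all $H$ heights, since the enclosed bad weight would grow geometrically.

Theorem~\ref{thm:labels} need not produce a whole sheet. Its error, however, is proportional to $w(B)$, which in SyLC measures how much of $B$ the current fit has missed. This is what leads to exact recovery.

\subsection{Theoretical Guarantees: Exact Recovery}
The fitting step has two implementations, both established in Appendix~\ref{app:fit}.

\begin{lemma}\label{lem:fit}
Let $U$ contain all points $(i,\id)$ and have size at most $N$. In time polynomial in $N$, one can compute (a) an $(\cN,1)$-fit for $U$, and (b) a $(\cP,\alpha(N)+1)$-fit for $U$, given an $\alpha$-approximation for Sparsest Cut.
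\end{lemma}

The next lemma, proved in Appendix~\ref{app:recovery}, applies to both.

\begin{lemma}\label{lem:recovery}
Suppose that SyLC uses $(\cC,\Lambda)$-fits. Then it is certifying. It returns a shift of $\theta$ whenever
\begin{equation}\label{eq:majority}
\sum_{e\notin B}d_e\geq(1+\epsilon)\Lambda\sum_{e\in B}d_e\quad\text{for all }d\in\cC(V).
\end{equation}
\end{lemma}

We can now state the main results.

\begin{theorem}[Recovery from Sparsest Cut]\label{thm:blackbox}
Suppose that Sparsest Cut has an $\alpha$-approximation. For every group and every graph, SyLC with the fits of Lemma~\ref{lem:fit}(b) is certifying, takes $(m+n)^{\mathcal{O}(1/\epsilon)}$ steps, and recovers $\theta$ under Assumption~\ref{as:cut} with
\[
\gamma=(1+\epsilon)\big(\alpha(N)+1\big).
\]
\end{theorem}
\begin{proof}
There are at most $n^3$ calls to Algorithm~\ref{alg:explore}, so $|U|\leq N$ throughout. Theorem~\ref{thm:labels} and Lemma~\ref{lem:fit} then give the running time. Assumption~\ref{as:cut} extends to partitions and, by averaging, to random partitions. This is \eqref{eq:majority} with $\cC=\cP$ and $\Lambda=\alpha(N)+1$.
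\end{proof}

\begin{theorem}[Recovery by Semidefinite Fits]\label{thm:sdp}
For every group and every graph, SyLC with the fits of Lemma~\ref{lem:fit}(a) is deterministic and certifying, takes $(m+n)^{\mathcal{O}(1/\epsilon)}$ steps, and recovers $\theta$ whenever
\begin{equation}\label{eq:neg}
\sum_{e\notin B}d_e\geq(1+\epsilon)\sum_{e\in B}d_e\quad\text{for all }d\in\cN(V).
\end{equation}
In particular, there is an absolute constant $c_0$ such that, with $\epsilon=1$, it recovers $\theta$ under Assumption~\ref{as:cut} with $\gamma=c_0\sqrt{\log n}$.
\end{theorem}
\begin{proof}
The first statement follows as above, with $\cC=\cN$ and $\Lambda=1$. For the second, we use the following theorem of Chang, Naor, and Ren~\cite{cnr}. There is an absolute constant $c_1$ such that, for all capacities and demands on $n$ points and every pseudometric $d$ that is a squared Euclidean distance, the minimum sparsity is at most
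\[
c_1\sqrt{\log n}\;\frac{\sum_{i,j}\mathrm{cap}_{ij}\,d(i,j)}{\sum_{i,j}\mathrm{dem}_{ij}\,d(i,j)},
\]
provided that the denominator is positive. Every $d\in\cN(V)$ qualifies, since $d(i,j)=\frac12\|z_i-z_j\|^2$. Take the good edges as unit capacities and the bad edges as unit demands. Assumption~\ref{as:cut} says that every sparsity is at least $\gamma$. Thus \eqref{eq:neg} holds with $\epsilon=1$ when $c_0\geq2c_1$.
\end{proof}

\subsection{Theoretical Guarantees: A Converse}
The dependence on Sparsest Cut is unavoidable for groups with an element of order two. These include the rotation and rigid motion groups in dimension at least two, and all nontrivial symmetric groups. The argument is that of~\cite{mmv}, which we restate in our setting.

\begin{theorem}[Converse]\label{thm:converse}
Let $\Gamma$ contain an element $\tau$ of order two. Suppose that a certifying polynomial-time algorithm over $\Gamma$ never fails under Assumption~\ref{as:cut} with $\gamma=\gamma(n)$. Then, for Sparsest Cut on $n$ points with polynomially bounded integer weights, one can distinguish minimum sparsity at least $\gamma(n)$ from minimum sparsity below $1$ in polynomial time.
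\end{theorem}
\begin{proof}
If some demand joins two components of the capacity graph, the minimum sparsity is zero. Otherwise, join these components in a tree by unit capacities. This does not change the minimum sparsity, because a cut of one component extends to a cut that separates no new edge and splits no other component.

Create one edge with measurement $\id$ per unit of capacity, and one with measurement $\tau$ per unit of demand. The constant labeling has cost $b$, the total demand. If the minimum sparsity is at least $\gamma(n)$, this labeling satisfies Assumption~\ref{as:cut}, and the algorithm returns a labeling of cost $b$. If some $S$ has sparsity below $1$, the labeling equal to $\tau$ on $S$ and to $\id$ elsewhere costs less than $b$. A certifying algorithm then cannot return a labeling of cost $b$.
\end{proof}

After the usual scaling and rounding of weights, such an algorithm estimates the minimum sparsity within a factor $\mathcal{O}(\gamma(n))$. Replacing $\sqrt{\log n}$ by $o(\sqrt{\log n})$ in Theorem~\ref{thm:sdp} would thus improve on the guarantee of~\cite{cnr} for Sparsest Cut. A constant factor is impossible if the Unique Games Conjecture holds and $\mathrm{P}\neq\mathrm{NP}$~\cite{chawla,khot}. Theorems~\ref{thm:blackbox} and~\ref{thm:converse} match up to constants, a polynomial change of input size, and the distinction between finding a sparse cut and estimating its sparsity.

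\begin{remark}
Some groups are easier. Over $\mathbb{R}^D$, minimizing $\sum_e|y_e-\xi_i+\xi_j|$ in each coordinate recovers $\theta$ for every $\gamma>1$. Indeed, with $z=\xi-\theta$, the objective exceeds its value at $\theta$ by at least $\sum_{e\notin B}|z_i-z_j|-\sum_{e\in B}|z_i-z_j|$. Integrating over the level sets of $z$ shows that this is positive unless $z$ is constant.
\end{remark}

\section{Examples}\label{sec:examples}
On general graphs, $\epsilon=1$ is enough. Smaller values of $\epsilon$ cost more time and are useful on graphs where \eqref{eq:neg} can be verified without a logarithmic loss.

\subsection{Planar Graphs}
Seymour~\cite{seymour} showed that if $G$ has no $K_5$ minor, then the restriction to $E$ of any pseudometric on $V$ is a nonnegative combination of indicator vectors of cuts. On such graphs, Assumption~\ref{as:cut} with $\gamma=1+\epsilon$ implies \eqref{eq:neg}. SyLC thus comes arbitrarily close to the limit in Remark~\ref{rem:necessary} on every planar graph, including grids, which have no triangles.

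\subsection{Bounded Corruption at Each Node}
Suppose that at most a fraction $\nu$ of the edges at each node is bad, and let $\phi$ be the conductance of $G$. Counting bad edges from the side of smaller volume gives $|\partial S\cap B|\leq(\nu/\phi)|\partial S|$. Theorem~\ref{thm:sdp} therefore applies when $\nu\leq\phi/(1+c_0\sqrt{\log n})$.

On expanders the logarithm is not lost. Let $\lambda$ be the spectral gap of the normalized Laplacian. Given $d\in\cN(V)$ with vectors $z_i$, let $\bar z$ be their degree-weighted mean and let $\sigma:=\sum_i\deg(i)\|z_i-\bar z\|^2$. Then $\sum_{e\in E}d_e\geq\lambda\sigma/2$ and $\sum_{e\in B}d_e\leq\nu\sigma$. Hence \eqref{eq:neg} also holds when $\nu\leq\lambda/(4+2\epsilon)$.

\subsection{Long and Thin Graphs}
A spectral comparison of good and bad edges, such as the one used for $\mathbb{Z}_2$ in~\cite{abbe}, cannot yield Theorem~\ref{thm:sdp}. Take layers $0,\dots,L$ of $s\geq2$ nodes each, where $L=2s^2$. Join consecutive layers completely by good edges, and add a bad edge between the first and last layers. The good graph is $s$-edge-connected, so Assumption~\ref{as:cut} holds with $\gamma=s=\Theta(n^{1/3})$. Yet the Laplacian energy of the layer index is $Ls^2$ on the good edges and $L^2=2Ls^2$ on the bad edge. The bad edge also lies on no cycle shorter than $L+1$, so short cycles do not reveal it.

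\section{Conclusion}\label{sec:conclusion}
We have shown that certified synchronization over an arbitrary group reduces to approximating Sparsest Cut. This gives exact recovery in polynomial time on every graph when each cut has a majority of order $\sqrt{\log n}$. The results have three limitations: good measurements are assumed to be exact, the polynomial running time has a large exponent, and the converse covers only certifying algorithms. Removing any of these is a natural direction for future work.

\appendices
\section{Proof of Theorem~\ref{thm:labels}}\label{app:labels}
\noindent We first show that Algorithm~\ref{alg:explore} maintains four invariants:
\begin{enumerate}
\item[(I1)] $s(u)\leq2^{h(u)}$, and $f(a)\leq w_a2^{h(u)}$ for every arc $a$ leaving $u$.
\item[(I2)] If an arc $a$ goes from $u$ to $v$ and $h(u)>h(v)$, then $f(a)\geq w_a2^{h(u)-1}$.
\item[(I3)] The net flow into every $u\neq\rho$ equals $s(u)$.
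\item[(I4)] $h(u)\leq h(\rho)$, and $h(u)\geq1$ implies $s(u)\geq1$.
\end{enumerate}
They hold initially. A push preserves (I1) because all quantities are integers, and it clearly preserves (I3) and (I4). It decreases the flow only on reverses of open arcs. These do not descend in height, so (I2) is preserved too.

Now consider a raise of $R_0$ from height $\ell$ to $\ell+1$. It preserves (I1) and (I3). The raised points were full, and either $\ell<h(\rho)$ or $\rho\in R_0$, so it preserves (I4). For (I2), take an arc $a$ from $u$ to $v$ that descends after the raise. If $u\notin R_0$, it descended before, and $h(u)$ has not changed. If $u\in R_0$, then $v\notin R_0$ and $h(v)\leq\ell$, which means $v\notin R$. The arc was therefore not open before the raise. This forces $f(a)=w_a2^\ell$, as required.

By (I3), the total load is $s(\rho)$ plus the net flow out of $\rho$. By (I1), this is at most $2^H(1+mW)=Q$. There are thus at most $Q$ pushes. By (I4), at most $Q$ points have positive height, and there are at most $QH$ raises. A search expands only full points, of which there are at most $Q$, and each has at most $m$ outgoing arcs. This proves the bounds on size and time.

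Next, fix $\theta$, and call an edge good if $\theta$ satisfies it and bad otherwise. We remove clusters from $V$ one at a time. This construction is used only in the analysis. Let $V'\neq\emptyset$ be the set of remaining nodes. For $i\in V'$, define
\begin{align*}
\beta_i:=1&+w(\text{bad edges at }i)\\
&+w(\text{good edges between }i\text{ and }V\setminus V').
\end{align*}
Let the next center $k\in V'$ maximize $\beta_k$, and consider the final state of \textsc{Explore}$(k,w)$. Put $u_i:=(i,\theta_i\theta_k^{-1})$ and $h_i:=h(u_i)$, so that $u_k=\rho$ and $h_k=H$. If $e=(i,j)$ is good, then the edge above $e$ at $u_j$ ends at $u_i$. For every integer $\ell<H$, let
\[
S_\ell:=\{i\in V':h_i>\ell\},\qquad T_\ell:=V'\setminus S_\ell,
\]
and let $b_\ell$ be the weight of the good edges between $S_\ell$ and $T_\ell$. Note that $k\in S_\ell$.

For $0\leq\ell<H$, sum (I3) over the points $u_i$ with $i\in T_\ell$. The total load of these points is at most $\sum_{i\in T_\ell}2^{h_i}$. The arcs entering them are of three kinds. Arcs above good edges within $T_\ell$ cancel in pairs. Arcs above good edges from $S_\ell$ contribute at least $2^\ell b_\ell$, by (I2). Each remaining arc $a$ into $u_i$ contributes at least $-w_a2^{h_i}$, by (I1) for its reverse, and these arcs have total weight $\beta_i-1$. Consequently,
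\begin{equation}\label{eq:level}
b_\ell\leq\sum_{i\in T_\ell}2^{h_i-\ell}\beta_i
=\sum_{t=1}^\infty2^{-t}\big(\beta(S_{\ell-t})-\beta(S_\ell)\big).
\end{equation}
The equality holds because $2^{h_i-\ell}=\sum_{t>\ell-h_i}2^{-t}$.

Choose an integer $\ell<H$ that maximizes $(1+\kappa)^\ell\beta(S_\ell)$. For negative $\ell$, this quantity is at most $n\beta_k/(1+\kappa)$. For $\ell=H-1$, it is at least $(1+\kappa)^{H-1}\beta_k$, which is larger by the choice of $H$. A maximizer therefore exists and is nonnegative. It satisfies $\beta(S_{\ell-t})\leq(1+\kappa)^t\beta(S_\ell)$ for all $t\geq1$, so \eqref{eq:level} gives
\begin{equation}\label{eq:region}
b_\ell\leq\beta(S_\ell)\sum_{t=1}^\infty\frac{(1+\kappa)^t-1}{2^t}
=\frac{2\kappa}{1-\kappa}\,\beta(S_\ell).
\end{equation}
We make $S_\ell$ the next cluster and remove it from $V'$. Its nodes have $h_i\geq1$, so their points $u_i$ are returned by \textsc{Explore}$(k,w)$. This proves the first claim.

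Finally, sum \eqref{eq:region} over all clusters. On the left, each edge of $C$ is counted once, when its first endpoint is removed. On the right, each node contributes one, each bad edge is counted twice, and each edge of $C$ is counted once, when its second endpoint is removed. Thus
\[
w(C)\leq\frac{2\kappa}{1-\kappa}\big(n+2w(B)+w(C)\big).
\]
Rearranging yields $w(C)\leq\frac{2\kappa}{1-3\kappa}(n+2w(B))$. The second claim follows because $\frac{2\kappa}{1-3\kappa}\leq\epsilon/4$.\qed

\section{Proof of Lemma~\ref{lem:fit}}\label{app:fit}
\noindent Let $\xi$ be a labeling of minimum cost, and let $\chi\in\{0,1\}^E$ indicate its violated edges. Let $\delta^*(u,v)$ be $0$ if $u,v\in U$ lie in the same sheet of $\xi$, and $1$ otherwise. The points $(i,g)$ and $(j,g')$ share a sheet exactly when $g=\xi_i\xi_j^{-1}g'$. It follows that
\begin{equation}\label{eq:valid}
\delta^*(u,v)=\chi_e\ \text{ on }M,\qquad\delta^*(u,v)\geq1-\chi_e\ \text{ on }\bar M.
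\end{equation}
This holds whether or not $U$ contains an entire sheet.

\emph{Part (a).} For $\delta\in\cN(U)$, let $x_e(\delta)\in[0,1]$ be the least value that satisfies \eqref{eq:fit} with $\Lambda=1$. The function $\sum_ex_e(\delta)$ is convex and $m$-Lipschitz. By \eqref{eq:valid}, its value at $\delta^*$ is at most $\OPT$. The set $\cN(U)$ is described by one semidefinite constraint and polynomially many linear ones. It is bounded, and it contains the $\ell_\infty$-ball of radius $1/(6|U|)$ about the metric whose nonzero distances all equal $1/2$. The ellipsoid method~\cite{gls} therefore finds in polynomial time a point of $\cN(U)$ whose value is within $\eta$ of the minimum. The corresponding $x$ is an $(\cN,1)$-fit.

\emph{Part (b).} Write $\alpha:=\alpha(N)$. For a triple $t$, let $e(t)$ be its edge. For $S\subseteq U$, let $M_S$ and $\bar M_S$ be the triples of $M$ and $\bar M$ whose two points are separated by $S$. Consider the following linear program, with one variable $c_t\geq0$ per triple:
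\begin{equation}\label{eq:lp}
\begin{aligned}
\max\ &c(\bar M)\\
\text{s.t. }&\textstyle\sum_{t:\,e(t)=e}c_t\leq1&&\text{for all }e\in E,\\
&c(M_S)\geq\alpha\,c(\bar M_S)&&\text{for all }S\subseteq U.
\end{aligned}
\end{equation}
Let $c\geq0$ satisfy the edge constraints, with $c(\bar M)>0$. Run the Sparsest Cut algorithm on $U$, using $c$ as capacities on $M$ and as demands on $\bar M$. If it returns a cut of sparsity below $\alpha$, that cut is a violated constraint. Otherwise the minimum sparsity is at least one, so $c(M_S)\geq c(\bar M_S)$ for all $S$. Summing this over the sheets of $\xi$ and using \eqref{eq:valid}, we obtain
\[
\sum_{t\in M}c_t\chi_{e(t)}\geq\sum_{t\in\bar M}c_t(1-\chi_{e(t)}).
\]
In this second case, then, $c(\bar M)\leq\sum_tc_t\chi_{e(t)}\leq\OPT$.

For $K=0,1,2,\dots$, use the ellipsoid method~\cite{gls} to test the feasibility of \eqref{eq:lp} with the added constraint $c(\bar M)\geq K+\eta$. Check the explicit constraints directly and the cut constraints as just described. If the second case ever occurs, then $\OPT\geq K+\eta$, and hence $\OPT\geq K+1$. We then abandon the run and move to $K+1$. For some $K\leq\OPT$, the run is not abandoned. Every query in that run is answered by a violated constraint, so the run proves infeasibility using a polynomial-size family $\mathcal{F}$ of cuts.

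Program \eqref{eq:lp}, with its cut constraints restricted to $\mathcal{F}$, therefore has value below $K+\eta$. By solving its dual, we obtain $\hat x\geq0$ and $\mu_S\geq0$, $S\in\mathcal{F}$, such that $\hat x(E)\leq\OPT+\eta$ and
\[
\Delta(u,v)\leq\hat x_e\ \text{ on }M,\qquad\alpha\Delta(u,v)\geq1-\hat x_e\ \text{ on }\bar M.
\]
Here $\Delta(u,v)$ is the sum of $\mu_S$ over the sets $S\in\mathcal{F}$ that separate $u$ from $v$. We return $x_e:=\min\{\hat x_e,1\}$.

To verify \eqref{eq:fit}, select each $S\in\mathcal{F}$ independently with probability $1-\exp(-\mu_S)$, and take the common refinement of the selected cuts. This random partition has separation probabilities $\delta=1-\exp(-\Delta)$. On $M$, we have $\delta\leq\min\{\Delta,1\}\leq x_e$. On $\bar M$, we have $\Delta\geq(1-x_e)/\alpha$. The inequality $1-\exp(-z)\geq z/(1+z)$ for $z\geq0$ then gives $\delta\geq(1-x_e)/(\alpha+1)$.\qed

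\section{Proof of Lemma~\ref{lem:recovery}}\label{app:recovery}
\noindent A returned labeling costs at most $x(E)+1/2\leq\OPT+\eta+1/2<\OPT+1$. Since costs are integers, SyLC is certifying. Now assume \eqref{eq:majority}. The separation function of every cut belongs to $\cC(V)$, so Assumption~\ref{as:cut} holds with $\gamma=1+\epsilon$. By Lemma~\ref{lem:unique}, it remains to show that SyLC does not fail.

We measure progress by the set
\[
A:=\big\{(i,k)\in V\times V:(i,\theta_i\theta_k^{-1})\in U\big\}.
\]
It has at least $n$ elements initially, never shrinks, and has at most $n^2$ elements. It thus suffices to show that $A$ grows in every round whose test fails. Fix a round, with its set $U$, its fit $x$, a pseudometric $\delta\in\cC(U)$ as in \eqref{eq:fit}, and the weights $w_e=\lceil W(1-x_e)\rceil$. Suppose that adding $U_w$ to $U$ would not enlarge $A$. We show that the test succeeds.

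Define
\[
p:=\sum_{e\notin B}x_e,\qquad q:=\sum_{e\in B}(1-x_e).
\]
Since $x(E)=p+|B|-q$ and $x(E)\leq|B|+\eta$, we have $p\leq q+\eta$. Take the clusters and the set $C$ that Theorem~\ref{thm:labels} provides for $\theta$ and $w$. From $W(1-x_e)\leq w_e\leq W(1-x_e)+1$ and the choice of $W$, we get
\begin{equation}\label{eq:cross}
\sum_{e\in C}(1-x_e)\leq\frac{\epsilon}{2}\cdot\frac{Wq+m+n}{W}\leq\frac{\epsilon}{2}(q+\eta).
\end{equation}

For a node $i$ in the cluster with center $k$, let $u_i:=(i,\theta_i\theta_k^{-1})$. This point lies in $U_w$. Because $A$ does not grow, it already lies in $U$. We may therefore define
\[
d(i,j):=\begin{cases}\delta(u_i,u_j),&\text{if $i$ and $j$ share a cluster},\\1,&\text{otherwise}.\end{cases}
\]
We claim that $d\in\cC(V)$. For $\cC=\cP$, subdivide each cluster according to the random partition that defines $\delta$. For $\cC=\cN$, place the unit vectors of different clusters in mutually orthogonal spaces. The triangle inequality is inherited within a cluster. Any other triangle has two sides equal to one and a third side at most one. This proves the claim.

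If $e=(i,j)$ lies within a cluster, then $(e,u_i,u_j)$ is matched exactly when $e$ is good. By \eqref{eq:fit}, good edges outside $C$ have $d_e\leq x_e$, and bad edges within a cluster have $\Lambda d_e\geq1-x_e$. The latter inequality also holds for bad edges between clusters, since $\Lambda\geq1$. Edges of $C$ have $d_e=x_e+(1-x_e)$. Together with \eqref{eq:majority} and \eqref{eq:cross}, these facts give
\begin{align*}
(1+\epsilon)q&\leq(1+\epsilon)\Lambda\sum_{e\in B}d_e\leq\sum_{e\notin B}d_e\\
&\leq p+\sum_{e\in C}(1-x_e)\leq\Big(1+\frac{\epsilon}{2}\Big)(q+\eta).
\end{align*}
Hence $q\leq(2+\epsilon)\eta/\epsilon\leq3/16$ and $p\leq q+\eta\leq1/4$.

It follows that $\{e:x_e<1/2\}$ is exactly the set of good edges. These edges connect $V$, so the labeling $\xi$ computed in this round is a shift of $\theta$. Its cost is $|B|=x(E)-p+q\leq x(E)+3/16$, and the test succeeds.\qed

\end{document}
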